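# HyQuRP is mirror-blind: Its gates generate asymptotically half of the dual-equivariant algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

HyQuRP is a hybrid quantum-classical network for clouds of $N$ points, built from signed-cycle gates that commute with rotations and with permutations of qubit pairs. We determine how much of the dual-equivariant algebra these gates reach as $N$ grows. First, they have an unintended symmetry: for every $N$, depth and cycle length, HyQuRP gives a cloud and its mirror image the same output. This limits its Lie algebra to a fraction $1/2+O(N^{-2})$ of the $\Theta(N^{12})$ available dimensions. Second, the limit is asymptotically sharp, and the two generators of cycle length two already attain it. Third, one further sum of two-qubit swaps raises the fraction to $1-O(N^{-3})$. On normalized clouds whose $4\times4$ moment matrix has eigenvalue gaps bounded below, the three generators reproduce any dual-equivariant circuit with error $O(N^{-1/2})$ and without ancillas. The positive results concern large $N$ and place no bound on depth.

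## I. Introduction

An invariant model should discard the transformations that do not affect the label, and no others. For 3D data, the distinction between $\mathrm{SO}(3)$ and $\mathrm O(3)$ is a standard example. A model invariant under reflections cannot tell the two enantiomers of a molecule apart.

In quantum machine learning (QML), symmetry is usually imposed by choosing a few generators that commute with a group. These need not generate every symmetric unitary. They may leave relative phases fixed, correlate different symmetry sectors, or conserve additional quantities [3–6]. Counting the symmetric operators therefore gives only an upper bound on expressivity.

Park and Park [1] recently combined rotational and permutational equivariance by permuting pairs of qubits. They computed the dimension of the resulting operator space and selected a family of signed-cycle generators $P_k^\pm$ for their network, HyQuRP. They present it as more expressive than the inner-product model of Ref. [2], which they criticize for identifying mirror images. They study the restriction to $P_k^\pm$ and the truncation of the cycle length $k$ by numerical ablation. The truncation matters because their gate count per block is $\widetilde O(N^{k_{\max}+1})$.

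In this paper, we determine the cost of both restrictions to leading order in $N$. Our contributions are the following.

- We prove that HyQuRP, as defined in Ref. [1], is exactly $\mathrm O(3)$-invariant for every $N$. The generators that could have broken reflection symmetry, $P_k^-$ with $k$ odd, vanish identically.

- We prove that reflection is the only obstruction to leading order. At unrestricted depth, $P_2^+$ and $P_2^-$ generate asymptotically half of the dual-equivariant algebra. All longer cycles together add a fraction $O(N^{-3})$.

- We add one two-body generator and recover all but a fraction $O(N^{-3})$ of the algebra. On large clouds satisfying explicit nondegeneracy conditions, the extended model detects handedness with a constant margin, using the original encoding and readout.

## II. Preliminaries

### A. The HyQuRP circuit

Let $\mathsf P=(\mathbf p_0,\dots,\mathbf p_{N-1})$ be a cloud in $\mathbb R^3$. Wires $2i$ and $2i+1$ start in a singlet, and $\exp(i\,\mathbf p_i\cdot\vec\sigma/\Theta)$ acts on wire $2i$. We call the resulting state $\psi(\mathsf P)$. The generators are

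$$
P_k^\pm=\frac1{k!}\sum_{j_1,\dots,j_k\ \mathrm{distinct}}\ \sum_{\mathbf s\in\{0,1\}^k}(\pm1)^{s_1+\dots+s_k}\,\tau_{\mathbf j}^{\mathbf s},
$$

where $\tau_{\mathbf j}^{\mathbf s}$ cyclically permutes the wires $2j_1+s_1,\dots,2j_k+s_k$. Each block applies the gates $e^{icP_k^\pm}$ for $2\le k\le k_{\max}$, with independent angles. Put

$$
\mathbf L_i=\tfrac12(\vec\sigma^{\,2i}+\vec\sigma^{\,2i+1}),\qquad \mathbf K_i=\tfrac12(\vec\sigma^{\,2i}-\vec\sigma^{\,2i+1}),
$$

and let $\mathbf L,\mathbf K$ be their sums over $i$. The classical head receives the expectations of $H^+_{ij}=4\mathbf L_i\cdot\mathbf L_j$ and $H^-_{ij}=4\mathbf K_i\cdot\mathbf K_j$.

We write $\mathcal A$ for the algebra of operators commuting with global $\mathrm{SU}(2)$ and with pair permutations. We write $\mathfrak g_k$ for the real Lie algebra generated by $iP_j^\pm$, $2\le j\le k$. The circuits with $k_{\max}=k$ and any finite depth form the connected group with Lie algebra $\mathfrak g_k$ [14]. Dimensions are real for $\mathfrak g_k$ and complex for $\mathcal A$, so $\dim\mathfrak g_k\le\dim\mathcal A$.

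### B. The singlet–triplet basis

For one pair, let $|0\rangle$ be the singlet and let $|a\rangle=(\sigma_a\otimes I)|0\rangle$ for $a=1,2,3$. Rotations act on this basis as $1\oplus\mathrm{SO}(3)$. In terms of the $\mathfrak{gl}_4$ generators $E_{\alpha\beta}=\sum_i|\alpha\rangle\langle\beta|_i$,

$$
K_a=E_{a0}+E_{0a},\qquad L_a=-i\sum_{b,c}\epsilon_{abc}E_{bc}.
$$

With $r_i=\|\mathbf p_i\|/\Theta$, the encoded state is

$$
\psi(\mathsf P)=\bigotimes_iDu_i,\qquad u_i=(\cos r_i,\ \hat{\mathbf p}_i\sin r_i)\in\mathbb R^4,\qquad D=\mathrm{diag}(1,i,i,i).
$$

Let $\hat n=E_{11}+E_{22}+E_{33}$ count the triplets, and define the *mirror operator* $\Xi=(-1)^{\hat n}$. Then

$$
\Xi\,\psi(\mathsf P)=\psi(-\mathsf P),\qquad \Xi\mathbf L_i\Xi=\mathbf L_i,\qquad \Xi\mathbf K_i\Xi=-\mathbf K_i. \tag{1}
$$

### C. Schur–Weyl sectors

Schur–Weyl duality gives $(\mathbb C^4)^{\otimes N}=\bigoplus_\lambda V_\lambda\otimes\mathfrak S^\lambda$, where $\lambda$ runs over partitions of $N$ with at most four parts. The *sector* $B_{\lambda,J}$ is the multiplicity space of spin $J$ in $V_\lambda$. Thus

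$$
\mathcal A\cong\bigoplus_{\lambda,J}\mathrm{End}(B_{\lambda,J}).
$$

Under the triplet group $\mathrm U(3)$, the space $V_\lambda$ is the multiplicity-free sum of the irreducible modules $U_\mu$ with $\lambda_r\ge\mu_r\ge\lambda_{r+1}$ for $r=1,2,3$. We abbreviate this condition as $\mu\prec\lambda$. If $M_{\mu,J}$ is the multiplicity space of spin $J$ in $U_\mu$, then

$$
B_{\lambda,J}=\bigoplus_{\mu\prec\lambda}M_{\mu,J}.
$$

On $M_{\mu,J}$ we have $\hat n=|\mu|$. Hence $\Xi$ splits each sector into two *halves* $B^\pm_{\lambda,J}$, according to the parity of $|\mu|$.

## III. Theory of signed-cycle gates

We first identify the hidden symmetry and then show that almost nothing else constrains the gates. The longer proofs are in Appendix B.

### A. Constraints from a hidden mirror symmetry

**Observation 1.** *For odd $k$, $P_k^-=0$. Every $P_k^\pm$ commutes with $\Xi$. Moreover,*

$$
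P_2^+=\mathbf L^2-2\hat n+N(N-1),\qquad P_2^-=\sum_{i\ne j}\mathbf K_i\cdot\mathbf K_j=\mathbf K^2+2\hat n-3N, \tag{2}
$$

*and $P_3^+-(N-2)P_2^+$ is a scalar.*

*Proof.* Adjoin an auxiliary qubit $*$. The partial trace $\mathrm{Tr}_*(\mathrm{SWAP}_{*,w_1}\cdots\mathrm{SWAP}_{*,w_k})$ cyclically permutes the wires $w_1,\dots,w_k$. Its orientation is immaterial because we sum over all orderings. Using $\mathrm{SWAP}_{*,w}=(1+\vec\sigma^{\,*}\cdot\vec\sigma^{\,w})/2$ and summing over $\mathbf s$ gives

$$
P_k^+=\frac1{k!}\sum_{\mathbf j}\mathrm{Tr}_*\prod_{m=1}^k(1+\vec\sigma^{\,*}\cdot\mathbf L_{j_m}),\qquad
P_k^-=\frac1{k!}\sum_{\mathbf j}\mathrm{Tr}_*\prod_{m=1}^k\vec\sigma^{\,*}\cdot\mathbf K_{j_m}.
$$

Operators on distinct pairs commute, so only fully symmetrized traces of Pauli matrices contribute. These vanish in odd degree, because $\mathrm{Tr}(\mathbf x\cdot\vec\sigma)^k=0$ for all $\mathbf x$ when $k$ is odd. This proves the first claim, and Eq. (1) gives the second. The remaining formulas follow by expanding the cases $k=2,3$ and using $\sum_i\mathbf L_i^2=2\hat n$ and $\sum_i\mathbf K_i^2=3N-2\hat n$. ∎

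In particular, cycles of length three supply no new gate beyond a global phase.

**Theorem 2.** *For every $N$, $k_{\max}$, depth and choice of parameters, each HyQuRP readout has the same distribution on $\mathsf P$ and on $g\mathsf P$, for all $g\in\mathrm O(3)$. Hence no classical head can distinguish a cloud from its mirror image.*

*Proof.* The circuit $C$ and the observables $H^\pm_{ij}$ commute with $\Xi$. So do the spectral projections of $C^\dagger H^\pm_{ij}C$, and Eq. (1) gives invariance under $\mathsf P\mapsto-\mathsf P$. The same projections commute with rotations, and $\mathrm O(3)=\mathrm{SO}(3)\times\{\pm I\}$. ∎

Every HyQuRP output is therefore a function of the inner products $\mathbf p_i\cdot\mathbf p_j$.

### B. General structure of the reachable gates

By Observation 1, the gates never mix the two halves of a sector. We prove a converse away from the boundary of the set of sectors. Call $B_{\lambda,J}$ *regular* if

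$$
\lambda_r-\lambda_{r+1}\ge16\quad(r=1,2,3),\qquad 4\le J\le\lambda_1-\lambda_4-16.
$$

These constants are not optimized. Regular sectors exist only for $N\ge96$.

**Theorem 3.** *Choose any $Q_B\in\mathrm{SU}(B)$ for each half $B$ of each regular sector. There is a HyQuRP circuit with $k_{\max}=2$ that acts as $Q_B$ on all these halves simultaneously.*

*Proof sketch.* Commutators split $P_2^-$ into transitions between the spaces $M_{\mu,J}$, sorted by an integer label. Two suitable round trips from $\mu$ generate all operators on $M_{\mu,J}$. Combining them with the transition of largest label produces rank-one elements of the Lie algebra, from which control spreads through the half. The labels and round trips also determine $\lambda$, $J$ and the parity, so two different halves cannot be correlated. The full proof is in Appendix B 1. ∎

Some sectors must be excluded from such a theorem.

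**Observation 4.** *Let $k_{\max}\le3$. On all sectors with $J=\lambda_1-\lambda_4$ and a given value of $\lambda_2-\lambda_3$, every circuit acts identically up to a phase, in suitable fixed bases.*

*Proof.* On one pair, $L_3$ has eigenvalues $1,0,0,-1$, and its kernel is spanned by $|0\rangle,|3\rangle$. The sector is the top eigenspace of $L_3$ in $V_\lambda$. This is the irreducible module of highest weight $(\lambda_2,\lambda_3)$ for the $\mathfrak{gl}_2$ acting on that kernel. It thus carries a spin $\mathbf S$ of size $(\lambda_2-\lambda_3)/2$, with $K_3=2S_x$ and $\hat n=S_z+\mathrm{const}$.

The operator $K_1+iK_2$ raises $L_3$, so it annihilates this space. Since $[K_1,K_2]=iL_3$, we obtain $\mathbf K^2=K_3^2+J$ there. Up to scalars, Eq. (2) becomes $P_2^+=-2S_z$ and $P_2^-=4S_x^2+2S_z$. ∎

### C. The generated Lie algebra and its dimension

Let $\mathcal A^\Xi\subset\mathcal A$ be the subalgebra commuting with $\Xi$.

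**Theorem 5.** *As $N\to\infty$, $\dim\mathcal A=\Theta(N^{12})$. Uniformly in $2\le k\le N$,*

$$
\dim\mathcal A^\Xi-O(N^9)\le\dim\mathfrak g_2\le\dim\mathfrak g_k\le\dim\mathcal A^\Xi,
\qquad
\frac{\dim\mathfrak g_k}{\dim\mathcal A}=\frac12+O(N^{-2}).
$$

In Appendix B 2, we deduce this from Theorem 3 by showing that the irregular sectors account for only $O(N^9)$ dimensions.

### D. Example

The upper bound is already visible at $N=4$, the size used in the ablation study of Ref. [1]. The branching rule in Appendix A 1 gives the following pairs $(\dim B^+,\dim B^-)$.

| $\lambda$ | $J=0$ | $J=1$ | $J=2$ | $J=3$ | $J=4$ |
|---|---|---|---|---|---|
| $(4)$ | (3,0) | (0,2) | (2,0) | (0,1) | (1,0) |
| $(3,1)$ | (1,0) | (2,3) | (2,1) | (1,1) | – |
| $(2,2)$ | (2,0) | (0,1) | (2,1) | – | – |
| $(2,1,1)$ | (0,1) | (2,1) | (0,1) | – | – |
| $(1,1,1,1)$ | (0,1) | – | – | – | – |

The squared sector dimensions sum to $\dim\mathcal A=84$, in agreement with Ref. [1]. The squared dimensions of the halves sum to $\dim\mathcal A^\Xi=58$. Reflection symmetry thus excludes 26 of the 84 generators at every depth.

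## IV. Method: A chiral extension of HyQuRP

### A. One additional generator

We keep the encoding and the readout, and add the generator

$$
P_\chi=\sum_{i<j}\bigl(\mathrm{SWAP}_{2i,2j}-\mathrm{SWAP}_{2i+1,2j+1}\bigr)=\mathbf L\cdot\mathbf K.
$$

The second equality uses $\mathbf L_i\cdot\mathbf K_i=0$. This operator lies in $\mathcal A$ and anticommutes with $\Xi$. Like $P_2^\pm$, it is a signed sum of $O(N^2)$ two-qubit swaps.

A *chiral circuit* is a finite product of gates generated by $P_2^+$, $P_2^-$ and $P_\chi$. We denote the corresponding Lie algebra by $\mathfrak g_\chi$.

**Theorem 6.** *Any choice of special unitaries, one on each regular sector, is realized by a single chiral circuit. Consequently,*

$$
\frac{\dim\mathfrak g_\chi}{\dim\mathcal A}=1-O(N^{-3}).
$$

The proof is in Appendix B 3.

### B. Approximation on encoded point clouds

Theorems 3 and 6 leave the sector phases and the irregular sectors uncontrolled. Both can affect the readout, but their effect is small on large nondegenerate clouds. Define the moment matrix

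$$
\Gamma(\mathsf P)=\frac1N\sum_iu_iu_i^\top=\begin{pmatrix}\Gamma_{00}&\mathbf m^\top\\ \mathbf m&\Sigma\end{pmatrix}.
$$

For $\eta>0$, call $\mathsf P$ *$\eta$-nondegenerate* if all $r_i\le\pi/4$ and consecutive eigenvalues of $\Gamma$ differ by at least $\eta$. The radius condition holds under the normalization of Ref. [1], where $\|\mathbf p_i\|\le1$ and $\Theta=1.7$.

**Theorem 7.** *For every unitary $Q\in\mathcal A$, there is a chiral circuit $C$ such that*

$$
\|(C-Q)\psi(\mathsf P)\|\le c(\eta)\,N^{-1/2}
$$

*for every $\eta>0$ and every $\eta$-nondegenerate cloud. The constant $c(\eta)$ depends only on $\eta$. If $Q$ commutes with $\Xi$, then $C$ can be a HyQuRP circuit with $k_{\max}=2$.*

The proof is in Appendix B 4. The last statement applies in particular to every HyQuRP circuit $Q$ with $k_{\max}=N$.

### C. Reading out handedness

The quantity $\chi(\mathsf P)=\det(\mathbf m,\Sigma\mathbf m,\Sigma^2\mathbf m)$ is invariant under rotations and permutations, and changes sign under reflections. Let $h(\mathsf P)$ be the mean of the readouts $\langle H^-_{ij}\rangle$ over all pairs $i<j$.

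**Theorem 8.** *For every $\eta>0$ and $N$, there is one chiral circuit such that, on all $\eta$-nondegenerate clouds,*

$$
h(\mathsf P)=\begin{cases}O_\eta(N^{-1/2})&\text{if }\chi(\mathsf P)\ge\eta,\\[2pt] 16\|\mathbf m\|^2+O_\eta(N^{-1/2})&\text{if }\chi(\mathsf P)\le-\eta.\end{cases}
$$

The proof is in Appendix B 5. Since $|\chi|\le\|\mathbf m\|^3$, mean pooling separates the two classes by at least $16\eta^{2/3}-O_\eta(N^{-1/2})$. For HyQuRP, the difference between mirror images is exactly zero.

### D. Comparison to other universality results

For permutation-symmetric qubits, Albertini and D'Alessandro [5] and Kazi, Larocca and Cerezo [6] studied control by one- and two-body gates. Such gates realize arbitrary special unitaries on the sectors, but not all sector phases [6]. D'Alessandro [7] developed a framework for qudits and proved subspace controllability for three qutrits. These works use arbitrary collective one-site controls. Rotation symmetry leaves us only one such control, $\hat n$.

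For rotation-symmetric and $\mathrm{SU}(d)$-symmetric systems, independent control of sectors is known when individual groups of sites can be addressed [4, 8, 16]. Permutation symmetry forbids such addressing. Global control has also been analyzed for the Tavis–Cummings interaction [9], which couples the qubits to an oscillator. To our knowledge, neither the mirror symmetry nor the Lie algebra of the signed-cycle gates has been identified before.

We borrow from this literature the strategy of enlarging a controlled subspace and then excluding correlations between sectors. The operators $\hat n$ and $\mathbf K^2$ are familiar from the vibron model [13], which uses the symmetric representation of $\mathrm U(4)$. For general $\lambda$, the spaces $M_{\mu,J}$ have growing dimension, and we rely on the missing-label theorem of Judd, Miller, Patera and Winternitz [10]. The concentration of $\lambda/N$ used in Theorem 7 is a product-state version of Keyl–Werner spectrum estimation [17].

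## V. Conclusion and Discussion

The signed-cycle gates of HyQuRP are symmetric under $\mathrm O(3)$, so the model cannot learn chirality at any size. For large $N$, this costs half of the dual-equivariant generators. Longer cycles change the count only at lower order, whereas one additional exchange interaction recovers almost all of the missing half.

Our positive results concern expressivity. They give no bound on depth or training time, and they do not cover the sizes $N\le6$ tested in Ref. [1]. The exact Lie algebra on the irregular sectors remains open. Observation 4 shows that for $k_{\max}\le3$ it has further constraints there.

## Appendix A: Group Theory

For a highest weight $\mu$ of $\mathrm U(3)$, we write $p=\mu_1-\mu_2$ and $q=\mu_2-\mu_3$. The standard basis of $\mathbb Z^3$ is $e_1,e_2,e_3$. The *content* of a box in a Young diagram is its column index minus its row index, and $\mathrm{cont}$ denotes the sum of contents.

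### 1. Multiplicities

The branching rule of Elliott, Bargmann and Moshinsky [12] states that $\dim M_{\mu,J}$ is the number of solutions of

$$
p=a+2s+\varepsilon,\qquad q=b+2t+\varepsilon,\qquad J=a+b+\varepsilon
$$

in nonnegative integers with $\varepsilon\le1$.

Parity determines $\varepsilon$. Put $(p',q',J')=(p-\varepsilon,q-\varepsilon,J-\varepsilon)$. We are then counting the integers $a\equiv p'\pmod2$ in the interval $[\max(0,J'-q'),\min(p',J')]$. This interval either equals $[0,J']$ or has an endpoint of the required parity. Two consequences follow.

- **(M1)** If $J>p+q$, then $M_{\mu,J}=0$. Otherwise $\dim M_{\mu,J}=\frac12\min(p,q,J,p+q-J)+O(1)$.
- **(M2)** If $p,q\ge3$ and $4\le J\le p+q$, then $M_{\mu,J}\ne0$. If also $J\le p+q-2$, then $\dim M_{\mu,J}\ge2$.

### 2. Missing-label operators

Write symbols of elements of the enveloping algebra $\mathcal U(\mathfrak{gl}_3)$ as polynomials in a matrix $Y=S+A$, with $S$ symmetric and $A$ antisymmetric. We use the following theorem [10]; see also Ref. [11].

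> The $\mathrm{SO}(3)$-invariant subalgebra of $\mathcal U(\mathfrak{gl}_3)$ is generated by the center, by $\mathbf L^2$, and by a cubic and a quartic element with symbols $\mathrm{Tr}(SA^2)$ and $\mathrm{Tr}(S^2A^2)$.

The sextic member of the integrity basis is supplied by the commutator of the last two elements. Invariants of degree at most two are linear combinations of $\mathbf L^2$ and central elements.

Let $p,q\ge2$, let $T=\mathrm{Sym}^2\mathbb C^3$, and let $\omega=\sum_a|a\rangle\otimes|a\rangle\in T$. Pieri's rule gives

$$
U_\mu\otimes T=\bigoplus_{r\le s}U_{\mu+e_r+e_s}.
$$

We call $rs$ the *type* of a summand and write $\Pi_{rs}$ for its orthogonal projection. The Hermitian operators

$$
\pi_{rs}=(I\otimes\omega^\dagger)\,\Pi_{rs}\,(I\otimes\omega)
$$

commute with $\mathrm{SO}(3)$, so they act on each $M_{\mu,J}$. Define $\pi'_{rs}$ in the same way from $U_\mu\otimes T^*=\bigoplus_{r\le s} U_{\mu-e_r-e_s}$.

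**Proposition 9.** *Let $p,q\ge2$.*

*(a) If two distinct types both avoid some index $t$, their two operators $\pi$ generate $\mathrm{End}(M_{\mu,J})$ as a unital algebra.*

*(b) On $U_\mu$, the operator $\mathbf L^2$ is a linear combination of $I,\pi_{11},\pi_{12},\pi_{23},\pi_{33}$, with coefficients depending only on $\mu$.*

*Both statements also hold for $\pi'$.*

*Proof.* On $U_\mu\otimes\mathbb C^3\otimes\mathbb C^3$, consider the commuting Jucys–Murphy operators

$$
Z_1=\sum_{a,b}E_{ab}\otimes|b\rangle\langle a|\otimes I,\qquad Z_2=\sum_{a,b}E_{ab}\otimes I\otimes|b\rangle\langle a|+I\otimes\mathrm{SWAP}.
$$

Their joint eigenvalues are the contents of the two added boxes. Put $x_r=\mu_r+1-r$. For every symmetric polynomial $f(y,z)$,

$$
\Phi(f):=(I\otimes\omega^\dagger)f(Z_1,Z_2)(I\otimes\omega)=\sum_{r\le s}f(x_r,x_s+\delta_{rs})\,\pi_{rs}. \tag{A1}
$$

The left side represents an invariant element of $\mathcal U(\mathfrak{gl}_3)$ of degree at most $\deg f$. For $f=y^az^b+y^bz^a$, its symbol is $2\,\mathrm{Tr}(Y^a(Y^\top)^b)$. Direct expansion gives

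$$
\mathrm{Tr}\,Y^3-\mathrm{Tr}(Y^2Y^\top)=4\,\mathrm{Tr}(SA^2),
$$

$$
\mathrm{Tr}\,Y^4+\mathrm{Tr}(Y^2(Y^\top)^2)=4\,\mathrm{Tr}(S^2A^2)+2\,\mathrm{Tr}\,S^4+2\,\mathrm{Tr}\,A^4.
$$

By Cayley–Hamilton, the last two traces are polynomials in invariants of lower degree. Thus the elements $\Phi(f)$ can replace the cubic and quartic generators in the quoted theorem.

The map $\mathcal U(\mathfrak{gl}_3)\to\mathrm{End}(U_\mu)$ is onto, and averaging shows that it is onto on $\mathrm{SO}(3)$-invariants. The center and $\mathbf L^2$ are scalar on $M_{\mu,J}$. Hence the six operators $\pi_{rs}$ generate $\mathrm{End}(M_{\mu,J})$.

For (a), consider the four remaining types. Three contain $t$ and one does not. Suppose a symmetric $f$ of degree at most two vanishes at their four points in Eq. (A1). Then $f(x_t,\cdot)$ has three distinct roots, namely $x_t+1$ and the other two $x_r$. It follows that $f=c(y-x_t)(z-x_t)$, and the fourth point forces $c=0$.

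Symmetric polynomials of degree at most two form a four-dimensional space, so they interpolate arbitrary values at these four points. Their images under $\Phi$ are scalar on $M_{\mu,J}$. By Eq. (A1), each of the four remaining operators is therefore a linear combination of $I$ and the two chosen ones. This proves (a).

For (b), take $f=(y+z-2x_2-1)(y+z-x_1-x_3)$, which vanishes at types $22$ and $13$. The symbol of $\mathbf L^2$ is $\mathrm{Tr}\,Y^2-\mathrm{Tr}(YY^\top)$. Hence $\Phi(f)$ equals $-2\mathbf L^2$ plus a scalar depending only on $\mu$.

Finally, complex conjugation of $\mathrm U(3)$ fixes $\mathrm{SO}(3)$, dualizes representations and replaces each index $r$ by $4-r$. This gives the statements for $\pi'$. ∎

### 3. Enlarging a controlled subspace

The following argument is standard; compare Refs. [4, 16]. Operators on a subspace are extended by zero on its orthogonal complement.

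**Proposition 10.** *Let $\mathfrak h\subset\mathrm{End}(B)$ be a complex Lie algebra closed under adjoints. If $\mathfrak h\supset\mathfrak{sl}(F)$ and $\dim F\ge3$, then $\mathfrak h\supset\mathfrak{sl}(F')$ for some $\mathfrak h$-invariant subspace $F'\supset F$.*

*Proof.* If $F$ is not invariant, some element of $\mathfrak h$ has a nonzero block in $\mathrm{Hom}(F,F^\perp)$. Since $\dim F\ge3$, this block space is the whole $F^*$-isotypic component of $\mathrm{End}(B)$ under $\mathfrak{sl}(F)$. Thus $\mathfrak h$ contains $\mathrm{Hom}(F,\mathbb Cv)$ for some nonzero $v\perp F$. These operators and their adjoints generate $\mathfrak{sl}(F\oplus\mathbb Cv)$. Repeat until the subspace is invariant. ∎

## Appendix B: Proofs

### 1. Proof of Theorem 3

**Step 1: Transitions and labels.** Let $\mathfrak g$ be the complexification of $\mathfrak g_2$. Write

$$
P_2^-=R+R^\dagger+2\zeta,\qquad R=\sum_aE_{a0}^2,\qquad \zeta=\sum_{i\ne j}\sum_a|a\rangle\langle0|_i\,|0\rangle\langle a|_j.
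$$

Since $\mathbf L^2$ is central in $\mathcal A$, Eq. (2) gives $\mathrm{ad}\,P_2^+=-2\,\mathrm{ad}\,\hat n$ on $\mathcal A$. The three terms above have distinct eigenvalues under this map, so $R,R^\dagger,\zeta\in\mathfrak g$.

The sum of all transpositions of pairs acts on $V_\lambda\otimes\mathfrak S^\lambda$ as $\mathrm{cont}(\lambda)$. Split it into singlet–singlet, mixed and triplet–triplet terms. On $U_\mu$, this gives

$$
\mathrm{cont}(\lambda)=\binom{N-|\mu|}2+\zeta+\mathrm{cont}(\mu). \tag{B1}
$$

An *edge* $e$ of type $rs$ joins a lower end $\mu\prec\lambda$ to an upper end $\nu=\mu+e_r+e_s\prec\lambda$. By Pieri's rule, $R$ is a sum of components $R_e:M_{\mu,J}\to M_{\nu,J}$, some of which may vanish. Give $e$ the *label*

$$
\kappa(e)=2|\nu|+\mathrm{cont}(\nu)-\mathrm{cont}(\mu).
$$

Equation (B1) yields $[\zeta,R_e]=(2N+1-\kappa(e))R_e$. Let $R_\kappa$ be the sum of all components of label $\kappa$, over all sectors. It is an eigencomponent of $R$ under $\mathrm{ad}\,\zeta$, so it lies in $\mathfrak g$. It also has a nonzero eigenvalue under $\mathrm{ad}\,P_2^+$. Therefore

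$$
R_\kappa,\ R_\kappa^\dagger\in\mathfrak s:=[\mathfrak g,\mathfrak g].
$$

With $y_r=\mu_r-r$, the edges of type $rs$ below and above $\mu$ have labels

$$
2|\mu|+y_r+y_s-\delta_{rs}\qquad\text{and}\qquad2|\mu|+6+y_r+y_s+\delta_{rs}, \tag{B2}
$$

respectively. We need four facts about edges.

**(E1)** *If $e$ has type $11$, $12$, $23$ or $33$, then $R_{\kappa(e)}$ agrees with $R_e$ on the lower end, and $R_{\kappa(e)}^\dagger$ agrees with $R_e^\dagger$ on the upper end.*

The boxes that can vary in row $r$ have contents in $[\lambda_{r+1}+1-r,\lambda_r-r]$. These intervals are disjoint and decrease with $r$. On either side of a given weight, the labels therefore decrease strictly in the order $11$, $12$, ($13$ or $22$), $23$, $33$.

**(E2)** *At an end with $p,q\ge2$, the round trip along $e$ is a positive multiple of $\pi_{rs}$ (lower end) or $\pi'_{rs}$ (upper end). The multiple is independent of $J$.*

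The commuting operators $E_{a0}$ define a $\mathrm U(3)$-map $U_\mu\otimes T\to U_\nu$, and $R_e$ is its evaluation at $\omega$. In the orthonormal Gelfand–Tsetlin basis [15], with index $0$ ordered last, $E_{30}$ has nonnegative entries. They are positive for every admissible addition of one box. Take patterns whose row of length two is $(\lambda_2,\lambda_3)$, which is compatible with every $\mu\prec\lambda$. Then $E_{30}^2$ has a nonzero entry from $U_\mu$ to $U_\nu$. The map is thus nonzero, and Schur's lemma gives the claim at the lower end. The same argument for $E_{0a}$ gives it at the upper end.

**(E3)** *For type $11$, $R_e$ is injective. For type $33$, $R_e^\dagger$ is injective.*

Up to a nonzero factor, these maps are the Cartan products with $\omega$ in $T$ and in $T^*$, respectively. The Cartan product is multiplication in the coordinate ring of $\mathrm{GL}_3$ modulo a maximal unipotent subgroup, which is an integral domain.

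**(E4)** *If $p,q\ge2$ and $\dim M_{\mu,J}\ge2$, then $R_e\ne0$ for every edge at $\mu$.*

Otherwise (E2) and Proposition 9(a) would show that a single operator generates the noncommutative algebra $\mathrm{End}(M_{\mu,J})$.

**Step 2: Rank-one elements.** Fix a half $B$ of a regular sector, and let $\mathfrak h$ be the image of $\mathfrak g$ in $\mathrm{End}(B)$. We consider only weights of the parity belonging to $B$, and abbreviate $M_{\mu,J}$ as $M_\mu$.

Put $b=\min(\lambda_3,\lambda_1-J-2)$. Choose $\beta_3\in\{b,b-1\}$ so that $\beta=(\lambda_1,\lambda_2,\beta_3)$ has the required parity, and set

$$
\alpha=\beta-2e_1,\qquad\gamma=\alpha-2e_3.
$$

Regularity gives $\beta_3\ge\lambda_4+13$. By (M2), $M_\alpha\ne0$ and $\dim M_\beta\ge2$. If $M_\mu\neq0$, then (M1) gives $\mu_3\le b+2$, and parity gives

$$
|\mu|\le|\beta|+2. \tag{B3}
$$

The edge from $\alpha$ to $\beta$ is nonzero by (E3), and has label

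$$
\kappa_1=2|\beta|+2\lambda_1-3.
$$

We claim that this is the largest label of a nonzero edge in $B$. By Eq. (B3), a nonzero edge of type other than $11$ has label at most $2(|\beta|+2)+\lambda_1+\lambda_2-3<\kappa_1$. For a nonzero edge of type $11$ with upper end $\nu$, (M1) at the lower end gives $\nu_3\le b$. Hence $|\nu|\le|\beta|$, and the label $2|\nu|+2\nu_1-3$ is at most $\kappa_1$. Equality requires $\nu=\beta$ or $\nu=\beta+e_3-e_2$. Thus $R_{\kappa_1}$ is supported on at most two edges.

The edge from $\gamma$ to $\alpha$ has label

$$
\kappa_0=2|\beta|+2\beta_3-11.
$$

By Eq. (B2), every other edge below $\alpha$ or below $\alpha+e_3-e_2$ has a larger label. So does every edge above $\beta$ or above $\beta+e_3-e_2$. Consequently, on $B$,

$$
X:=[R_{\kappa_1},R_{\kappa_0}]=R_{\kappa_1}R_{\kappa_0}\in\mathfrak h\cap\mathrm{Hom}(M_\gamma,M_\beta).
$$

By (E3), $X$ is a surjection onto $M_\alpha$ followed by an injection, so $X\ne0$. We also see that $\kappa_0$ is the least $\kappa$ for which $R_{\kappa_1}R_\kappa\ne0$ on $B$.

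The edges of types $11$ and $33$ below $\beta$ have labels $\kappa_1$ and $\kappa_0+4$. No nonzero edge at $\gamma$ has either label. For $\kappa_1$, this follows from the description of its support. For $\kappa_0+4$, the edges of type $33$ at $\gamma$ have labels $\kappa_0$ and $\kappa_0-8$, and all others have label at least $\kappa_0+\lambda_2-\beta_3-4\ge\kappa_0+12$. Thus, for $\kappa\in\{\kappa_1,\kappa_0+4\}$ and any $X'\in\mathrm{Hom}(M_\gamma,M_\beta)$,

$$
[R_\kappa,[R_\kappa^\dagger,X']]=R_\kappa R_\kappa^\dagger X'.
$$

By (E1), (E2) and Proposition 9(a), these two round trips generate $\mathrm{End}(M_\beta)$. Hence $\mathfrak h\supset\mathrm{End}(M_\beta)X$. In particular, $\mathfrak h$ contains $|v\rangle\langle w|$ for all $v\in M_\beta$ and one fixed nonzero $w\in M_\gamma$. Taking adjoints and commutators gives

$$
\mathfrak h\supset\mathfrak{sl}(M_\beta\oplus\mathbb Cw),
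$$

and this subspace has dimension at least three.

**Step 3: Control of one half.** We show that any $\mathfrak h$-invariant subspace $F\supset M_\beta$ equals $B$. Proposition 10 then gives $\mathfrak h\supset\mathfrak{sl}(B)$.

Call $\mu\prec\lambda$ *outer* if $\mu_1\ge\lambda_1-3$ and $\mu_3\le\lambda_4+3$. An outer weight has $p,q\ge13$ and $p+q\ge J+10$. By (M2) and (E4), all its edges are nonzero. It has edges of types $11,12$ below it, or edges of types $23,33$ above it. By (E1), (E2) and Proposition 9(a), if $F$ contains a nonzero vector of an outer $M_\mu$, it contains all of $M_\mu$.

Descending from $\beta$ along edges of type $33$ reaches such a vector, by (E3). Moreover, the outer weights are connected by edges of the four types in (E1). Indeed, types $11$ and $33$ move $\mu_1$ and $\mu_3$ between the two values of a given parity in their ranges, and one of these values is interior. From there, type $12$ or $23$ moves $\mu_2$ by one in any admissible direction, while changing the parity of $\mu_1$ or of $\mu_3$, as desired. Hence $F$ contains every outer $M_\mu$.

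Any other $M_\mu$ maps injectively into an outer space by upward steps of type $11$ and downward steps of type $33$. The adjoint of this map is surjective. By (E1), it is implemented by a product of elements of $\mathfrak h$. Therefore $F=B$.

**Step 4: Independence of the halves.** The algebra $\mathfrak s$ is semisimple, because $\mathfrak g_2$ consists of skew-Hermitian matrices. By Step 3, exactly one of its simple ideals acts on each regular half $B$, and its image is $\mathfrak{sl}(B)$. It remains to show that different halves use different ideals.

Suppose that $B$ and $B'$ use the same ideal. Then, for some linear isomorphism $\phi$, their representations of $\mathfrak s$ are related by $Z\mapsto\phi Z\phi^{-1}$ or by $Z\mapsto-\phi Z^\top\phi^{-1}$. In either case they have the same largest label $\kappa_1$.

On every regular half, $R^2R_{\kappa_1}=0$ by Eq. (B3). In contrast, $R_{\kappa_1}R^2\ne0$. Its component from $\alpha-4e_3$ to $\beta$ follows the single path through $\gamma$ and $\alpha$, and is nonzero by (E3). Transposition exchanges these two products, so the second case is impossible.

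Thus $\phi$ intertwines all products of the $R_\kappa$ and $R_\kappa^\dagger$. The characterization in Step 2 shows that $\kappa_0$ also agrees. The space $M_\beta$ is generated from the range of $R_{\kappa_1}R_{\kappa_0}$ by the round trips of labels $\kappa_1$ and $\kappa_0+4$. Hence $\phi(M_\beta)=M_{\beta'}$, where primes refer to $B'$.

By (E4), all six edges below $\beta$ are nonzero. The largest, second largest and smallest labels with $R_\kappa^\dagger M_\beta\ne0$ are

$$
2|\beta|+2\beta_1-3,\qquad2|\beta|+\beta_1+\beta_2-3,\qquad2|\beta|+2\beta_3-7.
$$

They determine the three numbers $|\beta|+\beta_r$, whose sum is $4|\beta|$. Therefore $\beta=\beta'$, and the halves have the same parity, the same $\lambda_1$ and the same $\lambda_2$.

Next, descend from $\beta$ to a weight with third coordinate $\lambda_4$, using one step of type $23$ if parity requires it, followed by steps of type $33$. By (E3) and (E4), the corresponding product of the $R_\kappa^\dagger$ is nonzero on $M_\beta$. It is therefore nonzero on $M_{\beta'}$. Along this path $p,q\ge1$, so Eq. (B2) forces the same steps in $B'$. This gives $\lambda_4'\le\lambda_4$. By symmetry and $|\lambda|=|\lambda'|=N$, we obtain $\lambda=\lambda'$.

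The constants in (E2) now agree for the two halves. Hence $\phi$ intertwines $\pi'_{11},\pi'_{12},\pi'_{23},\pi'_{33}$ at $\beta$. Proposition 9(b) gives $J=J'$, so $B=B'$.

It follows that $\mathfrak s$ maps onto $\bigoplus_B\mathfrak{sl}(B)$. Its real form $[\mathfrak g_2,\mathfrak g_2]$ maps onto $\bigoplus_B\mathfrak{su}(B)$, and exponentiation proves the theorem. ∎

### 2. Proof of Theorem 5

Write $d_\pm=\dim B^\pm_{\lambda,J}$ and $d=d_++d_-$. There are $O(N^4)$ sectors. Each contains $O(N^3)$ weights $\mu$, so $d=O(N^4)$ by (M1).

For the reverse bound, take all three gaps of $\lambda$ in $[N/20,N/10]$, and take $J\in[N/100,N/50]$. There are $\Omega(N^4)$ such sectors. Each has $\Omega(N^3)$ weights with $p,q\ge N/40$, and these have multiplicity $\Omega(N)$. Thus $\dim\mathcal A=\sum d^2=\Theta(N^{12})$.

Now pair the weights as $\mu,\mu+e_1$, leaving $O(N^2)$ unpaired. By (M1), paired multiplicities differ by $O(1)$, and unpaired ones are $O(N)$. Hence $d_+-d_-=O(N^3)$, and

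$$
\dim\mathcal A^\Xi=\sum(d_+^2+d_-^2)=\tfrac12\dim\mathcal A+\tfrac12\sum(d_+-d_-)^2=\tfrac12\dim\mathcal A+O(N^{10}).
$$

There are $O(N^3)$ irregular sectors. If a gap of $\lambda$ is bounded, the sector has $O(N^2)$ weights. If $J$ or $\lambda_1-\lambda_4-J$ is bounded, its multiplicities are $O(1)$. In either case $d=O(N^3)$, so

$$
\sum_{\text{irregular}}d^2=O(N^9). \tag{B4}
$$

Theorem 3 now gives

$$
\dim\mathfrak g_2\ge\sum_{\text{regular}}(d_+^2+d_-^2-2)=\dim\mathcal A^\Xi-O(N^9).
$$

The upper bound follows from Observation 1. ∎

### 3. Proof of Theorem 6

We first show that $P_\chi$ is nonzero on every regular sector $B$. Take $\mu=(\lambda_1-1,\lambda_2-1,\lambda_4)$. By (M2), $U_\mu$ contains a nonzero vector $v$ of spin $J$. All three weights $\mu+e_r$ interlace $\lambda$, so the Gelfand–Tsetlin argument in (E2) shows that

$$
U_\mu\otimes\mathbb C^3\to V_\lambda,\qquad w\otimes|a\rangle\mapsto E_{a0}w,
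$$

is injective. Since $J>0$, the tensor $\sum_aL_av\otimes|a\rangle$ is nonzero. Its image $\sum_aE_{a0}L_av$ is the component of $P_\chi v$ with one more triplet. Thus $P_\chi\ne0$ on $B$.

Since $P_\chi$ is Hermitian and anticommutes with $\Xi$, it maps $B^+$ nontrivially into $B^-$. By Theorem 3, the complexified image of $\mathfrak g_\chi$ contains $\mathfrak{sl}(B^+)\oplus\mathfrak{sl}(B^-)$. Any invariant subspace containing $B^+$ is therefore all of $B$. Proposition 10 shows that the image contains $\mathfrak{sl}(B)$.

Two regular sectors cannot use the same simple ideal, because $\mathfrak s$ already contains an element that vanishes on one and not on the other. This proves independent control. The dimension estimate follows from Eq. (B4). ∎

### 4. Proof of Theorem 7

Put $\hat E_{\alpha\beta}=E_{\alpha\beta}/N$. These operators have norm at most one. For any state $\varphi$ that is a product over the pairs, $\|(\hat E_{\alpha\beta}-\langle\hat E_{\alpha\beta}\rangle)\varphi\|\le N^{-1/2}$. Telescoping gives

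$$
\bigl\|\bigl(f(\hat E)-f(\langle\hat E\rangle)\bigr)\varphi\bigr\|=O(N^{-1/2}) \tag{B5}
$$

for every fixed noncommutative polynomial $f$.

Call a sector *typical* if all gaps of $\lambda$ are at least $\eta N/2$ and $4\le J\le\eta N$. We claim that $\psi=\psi(\mathsf P)$ has squared norm $O_\eta(1/N)$ outside the typical sectors. There are three conditions to check.

First, in this state $\langle\hat E\rangle=D^\dagger\Gamma D$. The Casimir operator $\sum\hat E_{\alpha_1\alpha_2}\cdots\hat E_{\alpha_k\alpha_1}$ has eigenvalue $\sum_r(\lambda_r/N)^k+O(1/N)$. The power sums with $k\le4$ determine an ordered probability vector of length four, with a uniformly continuous inverse. By Eq. (B5) and Chebyshev's inequality, each $\lambda_r/N$ is within $\eta/4$ of the corresponding eigenvalue of $\Gamma$, except with probability $O_\eta(1/N)$.

Second, $\langle\mathbf L_i\rangle=0$, so $\langle\mathbf L^2\rangle\le2N$. Hence $\Pr(J>\eta N)\le2/(\eta^2N)$.

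Third, let $g$ be a rotation through angle $\theta$, acting on $\mathbb R\oplus\mathbb R^3$. Each $u_i^\top gu_i$ is at least $\cos2r_i\ge0$. The trace of $\Gamma$ on the rotation plane is at least the sum of its two smallest eigenvalues, and hence at least $\eta$. The arithmetic–geometric mean inequality gives

$$
0\le\langle\psi|g^{\otimes N}|\psi\rangle=\prod_iu_i^\top gu_i\le(\mathrm{Tr}\,\Gamma g)^N\le e^{-N\eta(1-\cos\theta)}.
$$

By the character formula for the projection onto spin $j$,

$$
\Pr(J=j)\le\frac{(2j+1)^2}{\pi}\int_0^\pi e^{-N\eta(1-\cos\theta)}(1-\cos\theta)\,d\theta.
$$

Thus $\Pr(J<4)=O_\eta(N^{-3/2})$, which proves the claim.

On a regular sector of dimension $d$, multiply $Q$ by a phase of angle at most $\pi/d$ so that its determinant becomes one. Theorem 6 supplies one circuit $C$ realizing all these blocks. If $Q$ commutes with $\Xi$, do the same on the halves and use Theorem 3. The choice of $C$ does not involve $\eta$ or $\mathsf P$.

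For $N\ge32/\eta$, every typical sector is regular. Each of its halves has dimension at least $\eta N/2$, since it contains an outer weight for every value of $\mu_2$. Therefore

$$
\|(C-Q)\psi\|\le\frac{2\pi}{\eta N}+2\sqrt{\Pr(\text{not typical})}=O_\eta(N^{-1/2}).
$$

Smaller $N$ are covered by increasing $c(\eta)$. ∎

### 5. Proof of Theorem 8

Since $\|H^-_{ij}\|\le12$, Theorem 7 reduces the task to finding a unitary $Q\in\mathcal A$ with the stated readouts. Define

$$
\hat m_a=\frac{\hat E_{0a}-\hat E_{a0}}{2i},\qquad\hat\Sigma_{ab}=\frac{\hat E_{ab}+\hat E_{ba}}2.
$$

Let $\hat\chi\in\mathcal A$ be the Hermitian part of $\sum\epsilon_{abc}\,\hat m_a(\hat\Sigma\hat m)_b(\hat\Sigma^2\hat m)_c$, and let $\mathsf D=D^{\otimes N}\in\mathcal A$. Write $\psi=\psi(\mathsf P)$ and $\varphi=\mathsf D^\dagger\psi=\bigotimes_iu_i$. We use $\approx$ for equality up to a vector of norm $O_\eta(N^{-1/2})$.

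In $\psi$, the expectations of $\hat m$ and $\hat\Sigma$ are $\mathbf m$ and $\Sigma$. Both $\varphi$ and $\mathsf D\psi$ are products of real vectors, so $\langle\hat m\rangle=0$ in these states. Equation (B5) gives

$$
\hat\chi\psi\approx\chi(\mathsf P)\psi,\qquad\hat\chi\varphi\approx0,\qquad\hat\chi\mathsf D\psi\approx0.
$$

Let $f$ equal $1$ on $(-\infty,-\eta]$, equal $0$ on $[0,\infty)$, and be linear in between. Set

$$
G=\mathsf D^\dagger f(\hat\chi)+f(\hat\chi)\mathsf D,\qquad Q=e^{i\pi G/2}.
$$

Since $f$ is $1/\eta$-Lipschitz, the spectral theorem turns $\hat\chi v\approx tv$ into $f(\hat\chi)v\approx f(t)v$.

If $\chi(\mathsf P)\ge\eta$, then $G\psi\approx0$, so $Q\psi\approx\psi$. If $\chi(\mathsf P)\le-\eta$, then $G\psi\approx\varphi$ and $G\varphi\approx\psi$. In that case $Q(\psi\pm\varphi)\approx\pm i(\psi\pm\varphi)$, so $Q\psi\approx i\varphi$.

Finally, $\langle\mathbf K_i\rangle$ is zero in $\psi$ and equals $2\hat{\mathbf p}_i\cos r_i\sin r_i$ in $\varphi$. Both are product states. The mean of $4\langle\mathbf K_i\cdot\mathbf K_j\rangle$ over pairs is therefore $0$ in $\psi$ and $16\|\mathbf m\|^2+O(1/N)$ in $\varphi$. ∎

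## References

[1] S. Park and C.-Y. Park, HyQuRP: Hybrid quantum-classical neural network with rotational and permutational equivariance, arXiv:2602.06381.

[2] Z. Li, L. Nagano, and K. Terashi, Enforcing exact permutation and rotational symmetries in the application of quantum neural networks on point cloud datasets, Phys. Rev. Research 6, 043028 (2024).

[3] I. Marvian, Restrictions on realizable unitary operations imposed by symmetry and locality, Nat. Phys. 18, 283 (2022).

[4] A. Hulse, H. Liu, and I. Marvian, A framework for semi-universality: Semi-universality of 3-qudit SU(d)-invariant gates, arXiv:2407.21249.

[5] F. Albertini and D. D'Alessandro, Controllability of symmetric spin networks, arXiv:1803.06689.

[6] S. Kazi, M. Larocca, and M. Cerezo, On the universality of $S_n$-equivariant $k$-body gates, arXiv:2303.00728.

[7] D. D'Alessandro, Subspace controllability and Clebsch–Gordan decomposition of symmetric quantum networks, arXiv:2307.12908.

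[8] O. A. D. Molitor, S. Strelchuk, and M. Studziński, Two-body control of noiseless subsystems with mixed SU(3) representations lifts teleportation above the classical fidelity limit, arXiv:2610.03235.

[9] P. Deliyannis and I. Marvian, Global control with the Tavis–Cummings interaction, arXiv:2606.12906.

[10] B. R. Judd, W. Miller, J. Patera, and P. Winternitz, Complete sets of commuting operators and O(3) scalars in the enveloping algebra of SU(3), J. Math. Phys. 15, 1787 (1974).

[11] N. Crampé, D. Shaaban Kabakibo, and L. Vinet, The SU(3) ⊃ SO(3) missing label problem and the analytical Bethe ansatz, arXiv:2112.09736.

[12] J. P. Elliott, Proc. R. Soc. London A 245, 128 (1958); V. Bargmann and M. Moshinsky, Nucl. Phys. 23, 177 (1961).

[13] F. Iachello, Algebraic methods for molecular rotation-vibration spectra, Chem. Phys. Lett. 78, 581 (1981).

[14] V. Jurdjevic and H. J. Sussmann, Control systems on Lie groups, J. Differential Equations 12, 313 (1972).

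[15] I. M. Gelfand and M. L. Tsetlin, Finite-dimensional representations of the group of unimodular matrices, Dokl. Akad. Nauk SSSR 71, 825 (1950).

[16] J. Kempe, D. Bacon, D. A. Lidar, and K. B. Whaley, Theory of decoherence-free fault-tolerant universal quantum computation, Phys. Rev. A 63, 042307 (2001).

[17] M. Keyl and R. F. Werner, Estimating the spectrum of a density operator, Phys. Rev. A 64, 052311 (2001).
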